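# RANDOM APPROXIMATION OF WEIGHTED SUMS AND THE WORST ELLIPSOID FOR MONTE CARLO INTEGRATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study how many summands a Monte Carlo method must read in order to approximate $\sum_{j=1}^m w_jx_j$ on the unit ball of $l_p^m$, $2\le p\le\infty$, with root mean square error $\varepsilon$. For all weights and all $\varepsilon$ this number is determined to within four. The upper bound uses a linear method of fixed cardinality. The lower bound holds for nonlinear adaptive methods of varying cardinality.

We then consider integration on ellipsoids in $L_2$ with arbitrary prescribed semi-axes $\sigma_1\ge\sigma_2\ge\dots>0$, and take the worst case over all such ellipsoids. The optimal error of linear $n$-point methods lies between two consecutive values $B(n)$ and $B(n-1)$ of an explicit function. For arbitrary methods the complexity lies between $N-2\sqrt N-3/2$ and $N+2$, where $N$ is the inverse function of $B$. For regularly varying semi-axes of negative index this gives the exact asymptotic constant, which is a power of Pinsker's constant.

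*2020 Mathematics Subject Classification.* Primary 65C05; Secondary 41A44, 62D05, 65D30.

*Key words and phrases.* Monte Carlo integration, weighted sums, optimal error, least favorable distribution, volume sampling.

## 1. INTRODUCTION

The order of convergence of optimal Monte Carlo methods is known for many classes of integrands. The actual number of function values that they need is known for very few.

The model result is due to Mathé [Mat92], see also [Mat95]. On the unit ball of $C(0,1)$ the best linear Monte Carlo method with $n$ nodes is biased, and its error is
$$\frac1{1+\sqrt n}.$$
Mathé derived this from the exact solution, among linear methods, of the summation problem with equal weights on the balls of $l_p^m$, $p\ge2$. A statistical counterpart is due to Hodges and Lehmann [HL82]. These solutions depend on the invariance of the problem under permutations. For unequal weights, [Mat92] settles $p=1$ and leaves the other cases open. We show that almost the same precision can be reached without any symmetry.

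Section 2 treats weighted sums for $2\le p\le\infty$. Let $q_j$ be the inclusion probabilities of the cheapest Horvitz–Thompson method [HT52] with independent sampling and error $\varepsilon$. By Theorem 1, the complexity with respect to all Monte Carlo methods differs by less than four from
$$\sum_j q_j-2\Big(\sum_j q_j(1-q_j)^3\Big)^{1/2}.$$
Minimax problems with unequal weights have a long history in survey sampling, see [Gab90]. The closest result we know is that of Aronow and Lopatto [AL26]. They show, for $p=\infty$, that the Horvitz–Thompson method is optimal among unbiased strategies of given expected sample size. The second term above measures what can be saved by bias, nonlinearity and adaption together.

Section 3 treats integration on ellipsoids in $L_2$ with semi-axes $\sigma_1\ge\sigma_2\ge\dots>0$. An example is the unit ball of an infinite-dimensional Hilbert space compactly embedded in $L_2$, where the $\sigma_j$ are the singular values of the embedding. The usual general method first approximates the integrand and then applies crude Monte Carlo to the residual. After earlier work in [WW07, Kri19], the results of [CD22, DC23] give in this way an error $C\sigma_n/\sqrt n$ from $cn$ function values.

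Theorem 2 determines the best bound that holds for all ellipsoids with given semi-axes. For linear methods it does so up to one function value. For arbitrary methods it does so up to about twice the square root of the number of function values. No regularity of $(\sigma_j)$ is assumed. If $(\sigma_j)$ is regularly varying with index $-s<0$, the bound is asymptotically
$$\sqrt{2s+1}\,\Big(\frac s{s+1}\Big)^s\,\frac{\sigma_n}{\sqrt n},$$
and weighted finite sums are asymptotically the hardest instances.

Our upper bounds combine the minimax principle of [Mat93] with identities for volume sampling from [DRVW06, GS12, BBC20]. A related use of the effective dimension appears in [DKM20]. The lower bound for adaptive methods is an inequality of van Trees type, cf. [GL95], with a prior chosen as in second order minimax theory [Lev80, Bic81]. We apply it along a curve of product measures on which every summand is equally worth reading, so that adaption drops out of the estimate. We prove each of these tools in the form in which it is used.

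## 2. OPTIMAL APPROXIMATION OF WEIGHTED SUMS

Let $w_1,\dots,w_m>0$, and consider
$$S_w(x):=\sum_{j=1}^m w_jx_j$$
on the unit ball $B_p^m$ of $l_p^m$.

A deterministic method reads finitely many coordinates of $x$, one after another. The next coordinate, the decision to stop and the output may depend arbitrarily on the values read so far. A *Monte Carlo method* is a random deterministic method $u$ whose output $u(x)$ and number of evaluations $n(x)$ are random variables for each $x$. Its error and its cost are
$$\sup_{x\in B_p^m}\big(\mathbf E|S_w(x)-u(x)|^2\big)^{1/2}\qquad\text{and}\qquad\sup_{x\in B_p^m}\mathbf E\,n(x).$$
The infimum of the cost over all methods of error at most $\varepsilon$ is denoted by $\operatorname{comp}(\varepsilon,S_w,B_p^m)$.

A vector is *$n$-sparse* if at most $n$ of its entries are nonzero. A *linear method of cardinality $n$* has the form $u(x)=\langle a,x\rangle$, where $a$ is a random $n$-sparse vector that does not depend on $x$. These are the methods of [Mat92]. We write $|\cdot|$ for the Euclidean norm and $\preceq$ for the usual order of symmetric matrices.

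We need the minimax principle in the following form.

**Proposition 1.** *Let $h\in\mathbb R^m$ and let $Q$ be positive definite. Suppose that for every positive definite $C$ there is an $n$-sparse $a$ with*
$$(h-a)^TC(h-a)\le\operatorname{tr}(CQ).$$
*Then there is a random $n$-sparse $a$ with $\mathbf E(h-a)(h-a)^T\preceq Q$.*

Proof: Let $K$ be the convex hull of the matrices $(h-a)(h-a)^T+A$, where $a$ is $n$-sparse and $A\succeq0$. Suppose that $Q\notin\overline K$. Then there are a symmetric $C$ and $\delta>0$ such that $\operatorname{tr}(CM)\ge\operatorname{tr}(CQ)+\delta$ for all $M\in K$. Since $A$ is arbitrary, $C\succeq0$. For small $\eta>0$ the matrix $C+\eta\,\mathrm{Id}$ contradicts the assumption.

Hence there are random $n$-sparse $a_k$ with $\mathbf E(h-a_k)(h-a_k)^T\preceq Q+k^{-1}\mathrm{Id}$. Their laws are tight, and the set of $n$-sparse vectors is closed. By Fatou's lemma any weak limit point has the required property. □

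The next result supplies the sparse vectors. For a vector $\lambda$ with positive entries, let $E_k(\lambda)$ be its $k$-th elementary symmetric function, with $E_0=1$ and $E_{-1}=0$. Let $\lambda^{(j)}$ be $\lambda$ without its $j$-th entry. If $\lambda$ has at least $n\ge1$ entries, put
$$\zeta(\lambda):=E_{n-1}(\lambda)/E_n(\lambda).$$

**Proposition 2.**

(1) *For $z=\zeta(\lambda)$ we have $\sum_j\frac{z\lambda_j}{1+z\lambda_j}\ge n-1$. If $\lambda$ has more than $n$ entries, then $\zeta(\lambda^{(j)})\ge z$ for all $j$.*

(2) *Let $1\le n<m$. Let $C$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_m>0$ and orthonormal eigenvectors $o_j$. For every $h\in\mathbb R^m$ there is an $n$-sparse $a$ with*
$$(h-a)^TC(h-a)\le\sum_{j=1}^m\gamma_j\langle h,o_j\rangle^2,\qquad\gamma_j:=\frac1{\lambda_j^{-1}+\zeta(\lambda^{(j)})}.$$
*Moreover, $\gamma_j\le\gamma_1$ for all $j$.*

Proof: Fix $j$ and write $F_k=E_k(\lambda^{(j)})$. Then
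$$z=\frac{F_{n-1}+\lambda_jF_{n-2}}{F_n+\lambda_jF_{n-1}}.$$
Newton's inequality $F_{n-2}F_n\le F_{n-1}^2$ yields $zF_n\le F_{n-1}$ and $zF_{n-1}\ge F_{n-2}$. The first of these gives $\zeta(\lambda^{(j)})\ge z$. The second gives
$$\frac{z\lambda_j}{1+z\lambda_j}\ge\frac{\lambda_jE_{n-2}(\lambda^{(j)})}{E_{n-1}(\lambda)},$$
and the right-hand sides add up to $n-1$. This proves (1).

For a set $I$ of indices, let $C_I$ be the principal submatrix, and let $C_I^+$ be its inverse padded with zeros. The vector $a_I:=C_I^+Ch$ is supported in $I$, and
$$(h-a_I)^TC(h-a_I)=h^T(C-CC_I^+C)h.$$
The gradient with respect to $C$ of $\det(\mathrm{Id}+\tau C)=\sum_I\tau^{|I|}\det C_I$ is $\tau\det(\mathrm{Id}+\tau C)(\mathrm{Id}+\tau C)^{-1}$. Comparing coefficients of $\tau^n$ we find
$$\sum_{|I|=n}\det C_I=E_n(\lambda),\qquad\sum_{|I|=n}\det(C_I)\,C_I^+=\sum_jE_{n-1}(\lambda^{(j)})\,o_jo_j^T.$$
Choose an $n$-set $I$ with probability $\det C_I/E_n(\lambda)$. The expectation of $C-CC_I^+C$ has eigenvectors $o_j$ and eigenvalues
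$$\lambda_j-\frac{\lambda_j^2E_{n-1}(\lambda^{(j)})}{E_n(\lambda)}=\frac{\lambda_jE_n(\lambda^{(j)})}{E_n(\lambda)}=\gamma_j.$$
Some $I$ is at least as good as the average. Finally, for $j>1$,
$$E_n(\lambda)(\gamma_1-\gamma_j)=(\lambda_1-\lambda_j)E_n(\lambda^{(1,j)})\ge0,$$
where $\lambda^{(1,j)}$ omits both entries. □

Now let $2\le p\le\infty$, $1/r=1-2/p$ and $\varepsilon>0$. Let $v$ be the unique minimizer of the strictly convex function $\sum_jw_j^2/(w_j^2+v_j)$ on the set $\{v\ge0,\ \|v\|_r\le\varepsilon^2\}$. Put
$$q_j:=\frac{w_j^2}{w_j^2+v_j},\qquad y_j:=1-q_j,\qquad D:=\sum_jq_jy_j^3,\qquad\Psi:=\sum_jq_j-2\sqrt D.$$
For $p=2$ we have $q_j=w_j^2/(w_j^2+\varepsilon^2)$. For $p=\infty$ we have $q_j=\min(1,cw_j)$, where $c$ is determined by $\sum_jw_j^2(1/q_j-1)=\varepsilon^2$.

To interpret these numbers, read the coordinates independently with probabilities $q_j$, and give them the weights $w_j/q_j$. This is the Horvitz–Thompson method. It has cost $\sum_jq_j$ and variance $\sum_jv_jx_j^2\le\varepsilon^2$ on $B_p^m$.

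The gradient of the minimized function is $-(q_j^2/w_j^2)_j$. Therefore $v$ maximizes the linear form $v'\mapsto\sum_jv_j'q_j^2/w_j^2$ on the feasible set. By the duality of $l_r^m$ and $l_{p/2}^m$,
$$\sum_jq_jy_j=\sum_jv_j\frac{q_j^2}{w_j^2}=\varepsilon^2\,\|(q_j/w_j)_j\|_p^2.\tag{1}$$

**Theorem 1.** *For all $m$, all positive weights $w$, all $2\le p\le\infty$ and all $\varepsilon>0$ the following hold.*

(1) *There is a linear method of cardinality $\lceil\Psi\rceil+3$ with error at most $\varepsilon$ on $B_p^m$.*

(2) *Every Monte Carlo method with error at most $\varepsilon$ on $B_p^m$ has cost at least $\Psi-3/2$.*

*In particular, $\Psi-3/2\le\operatorname{comp}(\varepsilon,S_w,B_p^m)<\Psi+4$.*

Proof: For the upper bound it suffices to find a random $(\lceil\Psi\rceil+3)$-sparse $a$ with
$$\mathbf E(w-a)(w-a)^T\preceq\operatorname{diag}(v_j).$$
A coordinate with $q_j=1$ contributes exactly one to $\Psi$. We always read such a coordinate and put $a_j=w_j$. So we may assume that $0<q_j<1$ for all $j$. Put $n:=\lceil\Psi\rceil+3$. Since $D\le\sum_jq_j$, we have $\Psi\ge-1$ and $n\ge2$. We may also assume $n<m$.

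Let $h_j:=\sqrt{q_jy_j}$ and $Y:=\operatorname{diag}(y_j)$. Multiply the $j$-th entries of $w$ and $a$ by $h_j/w_j$. Since $v_j=w_j^2y_j/q_j$, the goal becomes
$$\mathbf E(h-a)(h-a)^T\preceq Y^2.$$

Fix a positive definite $C$ with eigenvalues $\lambda$. Put $z:=\zeta(\lambda)$ and $U:=zC(\mathrm{Id}+zC)^{-1}$. By Proposition 2 we have $\operatorname{tr}U\ge n-1$, and some $n$-sparse $a$ satisfies $(h-a)^TC(h-a)\le h^TUh/z$. Since $zC=U(\mathrm{Id}-U)^{-1}$, Proposition 1 applies once we have shown
$$h^TUh\le\operatorname{tr}\big(YU(\mathrm{Id}-U)^{-1}Y\big).\tag{2}$$

For $0\le u<1$ and real $g,y$ we have
$$ug^2-\frac u{1-u}\,y^2\le(g-y)^2,\tag{3}$$
because the difference of the two sides is $((1-u)g-y)^2/(1-u)$. Apply this in an eigenbasis of $U$, column by column. For every $m\times m$ matrix $G$ it gives
$$\operatorname{tr}(G^TUG)-\operatorname{tr}\big(YU(\mathrm{Id}-U)^{-1}Y\big)\le\|G-Y\|_{HS}^2.\tag{4}$$

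The vector $e:=Yh/\sqrt D$ has length one. We choose
$$G:=\mathrm{Id}-ee^T+he^T.$$
Then $GG^T=\mathrm{Id}-ee^T+hh^T$, and so
$$\operatorname{tr}(G^TUG)\ge n-2+h^TUh.$$
On the other hand,
$$\begin{aligned}\|G-Y\|_{HS}^2&=\|(\mathrm{Id}-Y)(\mathrm{Id}-ee^T)\|_{HS}^2+|h-Ye|^2\\&=\sum_jq_j^2-|e-Ye|^2+\sum_jq_jy_j-2\sqrt D+|Ye|^2\\&=\Psi-1+2e^TYe\ \le\ \Psi+1\ \le\ n-2.\end{aligned}$$
Thus inequality (4) implies inequality (2), and the upper bound is proved.

The lower bound rests on the following nearly least favorable distribution.

**Lemma 1.** *There is a random vector $s\in\{+1,-1\}^m$ such that every deterministic method, with output $u(s)$ and $n(s)$ evaluations, satisfies*
$$\mathbf E\Big|\sum_jq_js_j-u(s)\Big|^2+\mathbf E\,n(s)\ \ge\ \sum_j(1-y_j^2)-2\sqrt D-\frac32.$$

Proof (of the lemma): Let $\alpha_j(\theta)$ be the solution of
$$\alpha_j'=1-q_j\cos\alpha_j,\qquad\alpha_j(0)=0.$$
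Put $\beta_j:=q_j\cos\alpha_j$, so that $\alpha_j'+\beta_j=1$. Further let
$$\kappa:=\sqrt{3/8},\qquad\nu:=1+\frac{\sqrt D}{2\kappa^2},\qquad\chi(\theta):=c\,\cos^\nu(\kappa\theta)\quad\text{for }|\theta|\le\frac\pi{2\kappa},$$
with $c$ chosen so that $\int\chi^2=1$. Draw $\theta$ with density $\chi^2$. Given $\theta$, let the $s_j$ be independent with means $\sin\alpha_j(\theta)$. Thus $s_j=\pm1$ has probability $b_{j,\pm}^2$, where $b_{j,\pm}:=\cos(\pi/4\mp\alpha_j/2)$. We have
$$\sum_\pm b_{j,\pm}^2=1,\qquad\sum_\pm b_{j,\pm}b_{j,\pm}'=0,\qquad4\sum_\pm(b_{j,\pm}')^2=(\alpha_j')^2.\tag{5}$$

We may assume that the method reads no coordinate twice. It is then a finite binary decision tree. A leaf $\ell$ specifies a set $I_\ell$, the signs $s_j$ for $j\in I_\ell$, and an output $u_\ell$. Given $\theta$, the leaf has probability $\psi_\ell^2$, where $\psi_\ell:=\prod_{j\in I_\ell}b_{j,s_j}$. Building the tree by splitting one leaf at a time, we obtain from (5)
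$$\sum_\ell\psi_\ell^2=1,\qquad\sum_\ell\psi_\ell\psi_\ell'=0,\qquad4\sum_\ell(\psi_\ell')^2=\sum_\ell\psi_\ell^2\sum_{j\in I_\ell}(\alpha_j')^2.$$
Hence the functions $A_\ell:=\chi\psi_\ell$ satisfy
$$4\sum_\ell(A_\ell')^2=4(\chi')^2+\sum_\ell A_\ell^2\sum_{j\in I_\ell}(\alpha_j')^2.\tag{6}$$

Given $\theta$ and $\ell$, the unread signs are independent and still have the means $\sin\alpha_j(\theta)$. So $\sum_jq_js_j-u_\ell$ has conditional variance $\sum_{j\notin I_\ell}\beta_j^2$ and conditional mean
$$g_\ell(\theta)=\sum_{j\in I_\ell}q_js_j+\sum_{j\notin I_\ell}q_j\sin\alpha_j(\theta)-u_\ell.$$
Note that $g_\ell'=\sum_{j\notin I_\ell}\beta_j\alpha_j'$. The function $A_\ell$ is continuously differentiable and vanishes at both endpoints. Expanding $\int(g_\ell A_\ell+2A_\ell')^2\ge0$ and integrating by parts gives
$$\int g_\ell^2A_\ell^2\ge2\int g_\ell'A_\ell^2-4\int(A_\ell')^2.$$
We sum over $\ell$ and use (6). The left-hand side in the lemma is then at least
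$$\sum_\ell\int A_\ell^2\Big[\sum_{j\notin I_\ell}(\beta_j^2+2\beta_j\alpha_j')+\sum_{j\in I_\ell}\big(1-(\alpha_j')^2\big)\Big]-4\int(\chi')^2.$$
Since $\alpha_j'+\beta_j=1$, we have $\beta_j^2+2\beta_j\alpha_j'=1-(\alpha_j')^2$. The bracket is therefore the same for all leaves, and the bound becomes
$$\sum_j(1-y_j^2)-\int\chi^2\sum_j\big((\alpha_j')^2-y_j^2\big)-4\int(\chi')^2.\tag{7}$$

It remains to estimate $\alpha_j'$. We drop the index. If $q=1$, then $\alpha'=y=0$. Otherwise $\alpha'\ge y>0$, and $R:=1/\alpha'$ satisfies $R(0)=1/y$ and $R'=-qR\sin\alpha$. Differentiating once more and using $R\le1/y$, we get
$$R''=1-(1-q^2)R\ge-q.$$
Hence $R\ge(1-\tau)/y$, where $\tau:=qy\theta^2/2\le\theta^2/8<1$. It follows that
$$(\alpha')^2-y^2\le\frac{2\tau y^2}{(1-\tau)^2}\le qy^3\,\frac{\theta^2}{(1-\theta^2/8)^2}\le qy^3\,\frac{\tan^2(\kappa\theta)}{\kappa^2}.$$
The last step uses $x\cot x\le1-x^2/3$ for $|x|<\pi/2$.

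Finally, $\chi'=-\nu\kappa\tan(\kappa\theta)\chi$ and $\int\chi^2\tan^2(\kappa\theta)\,d\theta=1/(2\nu-1)$. So the two terms subtracted in (7) add up to at most
$$\frac{D/\kappa^2+4\kappa^2\nu^2}{2\nu-1}=4\kappa^2\,\frac{(\nu-1)^2+\nu^2}{2\nu-1}\le4\kappa^2\nu=\frac32+2\sqrt D.\qquad\square$$

To finish the proof of the theorem, put $\rho:=\|(q_j/w_j)_j\|_p^{-1}$ and $x_j:=\rho q_js_j/w_j$. Then $x\in B_p^m$ and $S_w(x)=\rho\sum_jq_js_j$. Reading $x_j$ is equivalent to reading $s_j$.

Take a Monte Carlo method with error at most $\varepsilon$. Divide its output by $\rho$, apply Lemma 1 to each realization, and average. With equation (1) we see that the cost is at least
$$\sum_j(1-y_j^2)-2\sqrt D-\frac32-\frac{\varepsilon^2}{\rho^2}=\sum_j(1-y_j^2-q_jy_j)-2\sqrt D-\frac32=\Psi-\frac32.\qquad\square$$

Remark 1. For weighted sums on $B_p^m$, $p\ge2$, nonlinearity, adaption and varying cardinality together save fewer than six evaluations. By contrast, the saving $2\sqrt D+O(1)$ over the Horvitz–Thompson method can be of the order of the square root of the cost.

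## 3. APPLICATIONS TO MONTE CARLO INTEGRATION ON ELLIPSOIDS

Fix numbers $\sigma_1\ge\sigma_2\ge\dots>0$, which need not tend to zero. Let $(\Omega,\mu)$ be a probability space and $(\varphi_j)$ an orthonormal sequence in the real space $L_2(\mu)$. We approximate $\operatorname{Int}(f):=\int f\,d\mu$ on the *ellipsoid with semi-axes $\sigma$*
$$F:=\Big\{\sum_j\sigma_jc_j\varphi_j,\quad\sum_jc_j^2\le1\Big\}.$$
All measurable representatives are regarded as elements of $F$.

Methods, errors, costs and $\operatorname{comp}(\varepsilon,F)$ are defined as in Section 2, with function values in place of coordinates. Let $e_n(F)$ be the infimum of the errors of all methods of cost at most $n$. Let $e_n^{\rm lin}(F)$ be the infimum over the linear methods $\sum_{i=1}^nc_if(\xi_i)$, with random nodes and weights. The symbol $\sup_F$ refers to all ellipsoids with semi-axes $\sigma$. The lower bounds for these suprema will use only $\Omega=(0,1)$ with Lebesgue measure.

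For $t>0$, real $x\ge0$ and $0<\varepsilon<\sigma_1$ put
$$H(t):=\sum_{j\ge2}\Big(1-\frac t{\sigma_j}\Big)_+^2,\qquad z(x):=\sup_{t>0}\frac{x-H(t)}{t^2},$$
$$B(x):=\frac1{\sigma_1^{-1}+\sqrt{z(x)}},\qquad N(\varepsilon):=\inf_{t>0}\Big\{t^2\Big(\frac1\varepsilon-\frac1{\sigma_1}\Big)^2+H(t)\Big\}.$$
The value $H(t)=\infty$ is allowed. We have $0\le z(x)<\infty$, and the definitions show that
$$B(x)<\varepsilon\iff x>N(\varepsilon).\tag{8}$$
If all $\sigma_j$ equal one, then $z(n)=n$, and $B(n)$ is Mathé's value $1/(1+\sqrt n)$.

**Theorem 2.** *For every sequence $\sigma_1\ge\sigma_2\ge\dots>0$ the following hold.*

(1) *For all $n\ge1$,*
$$B(n)\le\sup_Fe_n^{\rm lin}(F)\le B(n-1).$$

(2) *For all $0<\varepsilon<\sigma_1$, with $N=N(\varepsilon)$,*
$$N-2\sqrt N-\frac32\le\sup_F\operatorname{comp}(\varepsilon,F)\le N+2.$$

Proof: *The upper bound in finite dimensions.* Let $m>n$ and let $h\in\mathbb R^m$ be a unit vector. Let $Q$ be symmetric with eigenvalues $\sigma_1^{-2},\dots,\sigma_m^{-2}$. We claim that some random $n$-sparse $a$ satisfies
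$$\mathbf E(h-a)(h-a)^T\preceq B(n-1)^2\,Q.\tag{9}$$

Let $C$ be positive definite with eigenvalues $\lambda_1\ge\dots\ge\lambda_m$, normalized by $\operatorname{tr}(CQ)=1$. The rearrangement inequality for traces gives $\sum_j\lambda_j/\sigma_j^2\le1$. Put
$$\vartheta:=\lambda_1/\sigma_1^2\in(0,1),\qquad z_1:=\zeta(\lambda^{(1)}),\qquad u_j:=\frac{z_1\lambda_j}{1+z_1\lambda_j}.$$
For $t>0$, inequality (3) with $g=1$ and $y=\min(1,t/\sigma_j)$ yields
$$u_j\le\Big(1-\frac t{\sigma_j}\Big)_+^2+t^2z_1\frac{\lambda_j}{\sigma_j^2}.$$
Sum over $j\ge2$ and apply the first part of Proposition 2 to $\lambda^{(1)}$. This gives
$$n-1\le H(t)+t^2z_1(1-\vartheta).$$
As $t$ is arbitrary, $z_1(1-\vartheta)\ge z(n-1)$. By the Cauchy–Schwarz inequality,
$$\frac1{\gamma_1}=\frac1{\lambda_1}+z_1\ge\frac{\sigma_1^{-2}}\vartheta+\frac{z(n-1)}{1-\vartheta}\ge B(n-1)^{-2}.$$
Proposition 2 provides an $n$-sparse $a$ with $(h-a)^TC(h-a)\le\gamma_1\le B(n-1)^2$. Now (9) follows from Proposition 1.

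*Passage to an arbitrary probability space.* Fix $k\ge2$ and $\eta>0$. Let $B_k$ be the function $B$ for the sequence $(\sigma_{\min(j,k)})_j$, and put $\delta_j:=\sigma_k^{-2}-\sigma_j^{-2}\ge0$ for $j<k$. On $F$ we have
$$\sigma_k^{-2}\|f\|_2^2-\sum_{j<k}\delta_j\langle f,\varphi_j\rangle^2\le1.$$
Since $F$ is bounded, this remains true with $1+\eta$ on the right if the $\varphi_j$, $j<k$, are replaced by sufficiently close orthonormal simple functions $\tilde\varphi_j$.

Up to a null set, partition $\Omega$ into finitely many cells of positive measure on which all $\tilde\varphi_j$ are constant. List each cell $L>\max(n,k)$ times, obtaining $\Omega_1,\dots,\Omega_m$. Put $h_i:=(\mu(\Omega_i)/L)^{1/2}$. Then $|h|=1$, and the vectors $o_j:=(h_i\tilde\varphi_j|_{\Omega_i})_i$, $j<k$, are orthonormal.

Draw independent points $\xi_i$ with laws $\mu(\,\cdot\mid\Omega_i)$, and let $X:=(h_if(\xi_i))_i$. For $f\in F$,
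$$\mathbf E|X|^2=\|f\|_2^2,\qquad\mathbf E\langle X,o_j\rangle=\langle f,\tilde\varphi_j\rangle,\qquad\mathbf E|\langle X,h\rangle-\operatorname{Int}(f)|^2\le\sigma_1^2/L.$$
The matrix $Q:=\sigma_k^{-2}\mathrm{Id}-\sum_{j<k}\delta_jo_jo_j^T$ has the eigenvalues $\sigma_{\min(j,k)}^{-2}$. By Jensen's inequality, $\mathbf E\,X^TQX\le1+\eta$.

Choose $a$ as in (9) for this $Q$, independently of the $\xi_i$. The linear method $\langle a,X\rangle$ uses at most $n$ function values, and its error is at most
$$\sqrt{1+\eta}\;B_k(n-1)+\sigma_1/\sqrt L.$$
Hence $e_n^{\rm lin}(F)\le B_k(n-1)$ for all $k$.

Let $\sigma_\infty:=\lim\sigma_j$. The function $H$ is infinite for $t<\sigma_\infty$ and is continuous from the right by monotone convergence. So only $t>\sigma_\infty$ matters in the definition of $z$. For each such $t$, the modified sequence has the same value $H(t)$ once $k$ is large. Thus $B_k(n-1)\to B(n-1)$, which proves the upper bound in part (1). The upper bound in part (2) follows from (8) with $n=\lfloor N\rfloor+2$.

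*Two preparations for the lower bounds.* Let $h\in\mathbb R^d$ be a unit vector with positive entries. Divide $(0,1)$ into intervals of lengths $h_i^2$, and identify $x\in\mathbb R^d$ with the step function taking the values $x_i/h_i$. This is an isometry into $L_2(0,1)$. It turns $\operatorname{Int}$ into $\langle h,\cdot\rangle$, and one function value gives one coordinate. Every ellipsoid in $\mathbb R^d$ with semi-axes $\sigma_1,\dots,\sigma_d$ is thus contained in an admissible $F$.

We shall also use the following consequence of compactness. If continuous functions increase pointwise on a compact interval, then their minima converge to the infimum of the limit function.

*The lower bound for linear methods.* For $m\ge n+2$, let $\bar z$ be defined like $z(n)$, with the sum $H$ restricted to $2\le j\le m$. The maximum is attained at some $t$ in a compact subinterval of $(0,\infty)$ that does not depend on $m$. Hence $\bar z\to z(n)$ as $m\to\infty$.

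Put $q_j:=(1-t/\sigma_j)_+$. The vanishing of the derivative at $t$ gives
$$\sum_{j=2}^mq_j=n,\qquad t^2\bar z=\sum_{j=2}^mq_j(1-q_j).$$
Let $q_2,\dots,q_{d+1}$ be the positive ones. For these indices define
$$\lambda_j:=\frac{q_j}{\bar z\,(1-q_j)}.$$
The $\lambda_j$ are nonincreasing, and $\sum_j\lambda_j/\sigma_j^2=1$. On $\mathbb R^d$, indexed by $2,\dots,d+1$, consider
$$M:=\operatorname{diag}(\lambda_j)-\frac1n\big(\sqrt{\lambda_i\lambda_j}\,\big)_{i,j}.$$
By the Cauchy–Schwarz inequality, $a^TMa\ge0$ for every $n$-sparse $a$.

Let $h$ be the positive unit vector proportional to $(\sqrt{\lambda_j}/(\lambda_j+1/\bar z))_j$. Since $\sum_j\lambda_j/(\lambda_j+1/\bar z)=\sum_jq_j=n$, we have $Mh=-h/\bar z$. By interlacing, the other eigenvalues $\tilde\lambda_2\ge\dots\ge\tilde\lambda_d$ of $M$ satisfy $0<\tilde\lambda_j\le\lambda_j$. Let $o_2,\dots,o_d$ be corresponding orthonormal eigenvectors. For $n$-sparse $a$ we obtain
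$$\sum_{j=2}^d\tilde\lambda_j\langle a,o_j\rangle^2\ge\frac{\langle a,h\rangle^2}{\bar z}.$$

Take the ellipsoid with axes $\sigma_1h,\sigma_2o_2,\dots,\sigma_do_d$, and let $\vartheta:=1/(1+\sigma_1\sqrt{\bar z})$. Put mass $\vartheta$ on $\sigma_1h$ and mass $(1-\vartheta)\tilde\lambda_j/\sigma_j^2$ on $\sigma_jo_j$. The total is at most one, and we put the rest on $0$. For this distribution, the mean square error of any $n$-sparse $a$ is at least
$$\vartheta\sigma_1^2\big(1-\langle a,h\rangle\big)^2+\frac{1-\vartheta}{\bar z}\langle a,h\rangle^2\ \ge\ \Big(\frac1{\vartheta\sigma_1^2}+\frac{\bar z}{1-\vartheta}\Big)^{-1}=\big(\sigma_1^{-1}+\sqrt{\bar z}\big)^{-2}.$$
Averaging over $a$ and letting $m\to\infty$ completes part (1).

*The lower bound for all methods.* Let
$$N_m:=\min_{0\le t\le\sigma_1}\Big\{\frac{t^2}{\varepsilon^2}+\sum_{j=1}^m\Big(1-\frac t{\sigma_j}\Big)_+^2\Big\}.$$
Then $\lim N_m\ge N$. The minimizer $t$ is an interior point. With $q_j:=(1-t/\sigma_j)_+$, $1\le j\le m$, we get
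$$t^2/\varepsilon^2=\sum_jq_j(1-q_j),\qquad N_m=\sum_jq_j.$$

Let $q_1,\dots,q_d$ be the positive ones. The numbers $h_j:=(\varepsilon/t)\sqrt{q_j(1-q_j)}$ form a unit vector in $\mathbb R^d$. Take the ellipsoid with semi-axes $\sigma_1,\dots,\sigma_d$ along the coordinate axes. Integration on it is the weighted summation problem on $B_2^d$ with
$$w_j=h_j\sigma_j=\varepsilon\sqrt{q_j/(1-q_j)}.$$
Since $w_j^2/(w_j^2+\varepsilon^2)=q_j$, these are the $q_j$ of Theorem 1. The complexity is therefore at least $N_m-2\sqrt{N_m}-3/2$.

The function $x-2\sqrt x$ increases for $x\ge1$, and the asserted bound is negative if $N<1$. Letting $m\to\infty$ completes the proof. □

Recall that $(\sigma_j)$ is regularly varying with index $-s$ if $\sigma_{\lceil vn\rceil}/\sigma_n\to v^{-s}$ for all $v>0$. This includes all sequences $\sigma_j\sim cj^{-s}(\log j)^b$, such as those of the usual Sobolev spaces of isotropic or mixed smoothness.

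**Corollary 1.** *Let $(\sigma_j)$ be regularly varying with index $-s<0$, and put $P_s:=\sqrt{2s+1}\,(s/(s+1))^s$.*

(1) *As $n\to\infty$,*
$$\sup_Fe_n(F)\sim\sup_Fe_n^{\rm lin}(F)\sim P_s\,\frac{\sigma_n}{\sqrt n}.$$

(2) *There is a single ellipsoid $F$ with semi-axes $\sigma$ for which $\limsup_n\sqrt n\,e_n(F)/\sigma_n=P_s$.*

Proof: For fixed $x>0$, dominated convergence gives
$$\frac{H(x\sigma_n)}n\to\int_0^\infty(1-xv^s)_+^2\,dv=c_sx^{-1/s},\qquad c_s:=\frac{2s^2}{(s+1)(2s+1)}.$$
By monotonicity the convergence is locally uniform. The quotient $x^{-2}(1-H(x\sigma_n)/n)$ never exceeds $x^{-2}$, and it is negative for all small $x$ when $n$ is large. Hence
$$\frac{\sigma_n^2\,z(n)}n\to\max_{x>0}\frac{1-c_sx^{-1/s}}{x^2}=P_s^{-2},$$
and $B(n)\sim P_s\sigma_n/\sqrt n$.

Put $n':=(\sqrt n+3)^2$ and $\varepsilon:=B(n')$. By (8) we have $N(\varepsilon)\ge n'$, so Theorem 2 gives $\sup_F\operatorname{comp}(\varepsilon,F)>n$. Therefore
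$$B(n')\le\sup_Fe_n(F)\le\sup_Fe_n^{\rm lin}(F)\le B(n-1),$$
and (1) follows.

For (2) we construct $1=k_1<k_2<\dots$ and $n_1<n_2<\dots$ inductively. Given $k_i$, the shifted sequence $(\sigma_{k_i+j})_j$ is asymptotically equal to $(\sigma_j)_j$. The preceding lower bound was obtained from finite-dimensional ellipsoids of step functions. So we can choose $n_i$, $k_{i+1}$ and such an ellipsoid $F_i$, with semi-axes $\sigma_{k_i+1},\dots,\sigma_{k_{i+1}}$, for which
$$e_{n_i}(F_i)\ge(1-1/i)\,P_s\,\sigma_{n_i}/\sqrt{n_i}.$$

Orthogonal projections do not increase singular values. Hence the functions $f-\operatorname{Int}(f)$, $f\in F_i$, lie in an ellipsoid of mean zero functions with the same semi-axes. On $\Omega=(0,1)^{\mathbb N}$ let $\varphi_1=1$. For $k_i<j\le k_{i+1}$ let $\varphi_j$ be the normalized axes of this ellipsoid, regarded as functions of the $i$-th variable.

The system $(\varphi_j)$ is orthonormal. Since $|\operatorname{Int}(f)|\le\sigma_{k_i+1}$ on $F_i$, the resulting ellipsoid $F$ contains a copy of $(1+\sigma_{k_i+1}^2/\sigma_1^2)^{-1/2}F_i$ for every $i$. These factors tend to one, which proves (2). □

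Remark 2. For the unit ball of $W_2^1(0,1)$, with squared norm $\|f\|_2^2+\|f'\|_2^2$, we have $\sigma_j\sim(\pi j)^{-1}$. Stratified sampling with $n$ equal cells has error $(1+o(1))\pi^{-1}n^{-3/2}$. This follows from the Poincaré inequality on each cell and the example $\cos\pi nx$. Corollary 1 uses nothing about the class except its semi-axes, and it gives a bound smaller by the factor $\sqrt3/2$.

We close with some comments on the results and their limits.

First, the numbers $(1-t/\sigma_j)_+$ are the weights of Pinsker's filter for estimation in Gaussian white noise [Pin80]. The number $P_s^{2/(2s+1)}$ is Pinsker's constant for the semi-axes $j^{-s}$. Our problem has no noise, and the filter weights appear as the inclusion probabilities of the hardest weighted sum.

Secondly, Theorem 2 describes the worst position of an ellipsoid in $L_2$. A particular ellipsoid may be much easier. We do not know whether the term $2\sqrt N$ in its second part can be replaced by a constant.

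Finally, the methods come from a minimax argument, and we count function values only. We make no claim about the cost of computing their distributions. Weighted sums on $B_p^m$ with $1<p<2$ are not covered.

## REFERENCES

[AL26] P. M. Aronow and P. Lopatto, *Minimax unbiased estimation for finite populations with bounded outcomes*, arXiv:2605.20572 (2026).

[BBC20] A. Belhadji, R. Bardenet, and P. Chainais, *Kernel interpolation with continuous volume sampling*, Proc. ICML, 2020.

[Bic81] P. J. Bickel, *Minimax estimation of the mean of a normal distribution when the parameter space is restricted*, Ann. Statist. 9 (1981).

[CD22] A. Cohen and M. Dolbeault, *Optimal pointwise sampling for $L^2$ approximation*, J. Complexity 68 (2022).

[DC23] M. Dolbeault and M. A. Chkifa, *Randomized least-squares with minimal oversampling and interpolation in general spaces*, arXiv:2306.07435 (2023).

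[DKM20] M. Dereziński, R. Khanna, and M. W. Mahoney, *Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method*, Proc. NeurIPS, 2020.

[DRVW06] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang, *Matrix approximation and projective clustering via volume sampling*, Theory Comput. 2 (2006).

[Gab90] S. Gabler, *Minimax solutions in sampling from finite populations*, Lecture Notes in Statistics 64, Springer, 1990.

[GL95] R. D. Gill and B. Y. Levit, *Applications of the van Trees inequality: a Bayesian Cramér–Rao bound*, Bernoulli 1 (1995).

[GS12] V. Guruswami and A. K. Sinop, *Optimal column-based low-rank matrix reconstruction*, Proc. SODA, 2012.

[HL82] J. L. Hodges and E. L. Lehmann, *Minimax estimation in simple random sampling*, Statistics and Probability: Essays in Honor of C. R. Rao, North-Holland, 1982.

[HT52] D. G. Horvitz and D. J. Thompson, *A generalization of sampling without replacement from a finite universe*, J. Amer. Statist. Assoc. 47 (1952).

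[Kri19] D. Krieg, *Optimal Monte Carlo methods for $L^2$-approximation*, Constr. Approx. 49 (2019).

[Lev80] B. Y. Levit, *On asymptotic minimax estimates of the second order*, Theory Probab. Appl. 25 (1980).

[Mat92] P. Mathé, *Random approximation of finite sums*, Preprint No. 11, Institut für Angewandte Analysis und Stochastik, Berlin, 1992.

[Mat93] P. Mathé, *A minimax principle for the optimal error of Monte Carlo methods*, Constr. Approx. 9 (1993).

[Mat95] P. Mathé, *The optimal error of Monte Carlo integration*, J. Complexity 11 (1995).

[Pin80] M. S. Pinsker, *Optimal filtering of square-integrable signals in Gaussian noise*, Problems Inform. Transmission 16 (1980).

[WW07] G. W. Wasilkowski and H. Woźniakowski, *The power of standard information for multivariate approximation in the randomized setting*, Math. Comp. 76 (2007).
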